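# NEWTON'S METHOD FOR OVERDETERMINED SYSTEMS: A SHARP ALPHA THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Newton's method, with the Moore-Penrose inverse, for an analytic map between Hilbert spaces whose derivative at the starting point is injective with closed image. Maps of constant finite rank are also allowed. From the Taylor series at that point we compute Smale's invariant $\alpha$, or an upper bound for it, and a second number $\delta$ which vanishes for square systems. We prove convergence to a least squares solution when $\alpha$ is less than an explicit function of $\delta$. This function equals $3-2\sqrt2$ at $\delta=0$, and it cannot be increased at any $\delta>0$.

## I. Introduction

Smale's $\alpha$-theory [12] guarantees the convergence of Newton's method from data at one point. For square systems the best constant, $3-2\sqrt2$, was found by Wang and Han [13]. The theory was extended to underdetermined systems by Shub and Smale [11], to overdetermined systems by Dedieu and Shub [3], and to systems of constant rank by Dedieu and Kim [2] and Xu and Li [14], [15]. Here we replace the criterion of Dedieu and Shub by one which is sharp, allows arbitrarily large residuals, and reduces to that of Wang and Han for square systems.

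**A) The alpha theorem.** Let $\mathbb E$ and $\mathbb F$ be real or complex Hilbert spaces, and let $f$ be an analytic map from an open subset of $\mathbb E$ to $\mathbb F$. Where $Df(x)$ has closed image, Newton's operator is
$$N_f(x)=x-Df(x)^\dagger f(x),$$
with $\dagger$ the Moore-Penrose inverse. Its fixed points are the stationary points of $\|f\|^2$, which we call *least squares solutions*.

Fix $x$ and write $A=Df(x)$, $f_k=D^kf(x)/k!$ and $x_k=N_f^k(x)$. Smale's invariants are
$$\beta(f,x)=\|A^\dagger f(x)\|,\qquad \gamma(f,x)=\sup_{k\ge2}\|A^\dagger f_k\|^{\frac1{k-1}},\qquad \alpha(f,x)=\beta(f,x)\gamma(f,x).$$
They ignore the component of $f$ orthogonal to $\operatorname{im}A$. Dedieu and Shub therefore use
$$\beta_1=\|A^\dagger\|\|f(x)\|,\qquad \gamma_1=\sup_{k\ge2}\big(\|A^\dagger\|\|f_k\|\big)^{\frac1{k-1}},\qquad \alpha_1=\beta_1\gamma_1 .$$
Their alpha theorem [3, Theorem 3] gives convergence to a least squares solution when $A$ is injective and $\alpha_1$ is small. The bound on $\alpha_1$ obtained in its proof is at most $1/(16\|A\|\|A^\dagger\|)$.

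Another line of work, going back to Deuflhard-Heindl [4] and Häussler [7], assumes that
$$\|Df(z)^\dagger\big(I-Df(y)Df(y)^\dagger\big)f(y)\|\le\kappa\|z-y\|,\qquad\kappa<1,$$
for all $y,z$ in a region. See Hu-Shen-Li [8], Li-Hu-Wang [9] and Gonçalves-Oliveira [6]. This approach recovers the constant $3-2\sqrt2$ when $\kappa=0$, but its hypothesis is not a condition at one point. We make no such assumption.

We keep Smale's $\beta$ and $\gamma$, and measure the orthogonal component separately. Let $\pi$ be the orthogonal projection onto $(\operatorname{im}A)^\perp$, and let $q=\pi f(x)$. Choose a positive number $\Gamma\ge\gamma(f,x)$ and put
$$\alpha=\Gamma\beta(f,x),\qquad \eta=\|A^\dagger\|\sup_{k\ge2}\frac{\|\pi f_k\|}{\Gamma^{k-1}},\qquad \theta=\|A^\dagger\|^2\sup_{k\ge2}\frac{\|\langle f_k,q\rangle\|}{\Gamma^{k-2}},$$
$$\delta=\theta+\frac{\eta^2}{8}.$$
Here $\langle f_k,q\rangle$ is a scalar $k$-linear form. The choice $\Gamma=\gamma(f,x)$ gives Smale's $\alpha$. The residual $q$ enters only through its products with the higher derivatives, and $\delta=0$ when $A$ is surjective. The separation of tangential from normal curvature is familiar in regression (Bates-Watts [1]). It is also classical that the form $\langle f_2,q\rangle$ governs the asymptotic rate of the iteration (see Ramsin-Wedin [10]).

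Let $R_0=1-\frac{\sqrt2}2$. Our standing hypothesis is the following.

**(H)** *$A$ is nonzero with closed image, $\eta$ is finite, and $f$ is analytic on the open ball $B(x,R_0/\Gamma)$. Moreover, either $A$ is injective, or $A$ is surjective, or $\operatorname{rank}Df(y)\le\operatorname{rank}A<\infty$ throughout this ball.*

For $0\le\delta\le\frac12$ we define
$$\alpha_*(\delta)=3+\frac{3\delta}{4}-\Big(2+(\delta/4)^{2/3}\Big)^{3/2},\qquad R(\delta)=1-\frac{(\delta/4)^{1/3}+\sqrt{2+(\delta/4)^{2/3}}}{2}.$$
On this interval $\alpha_*$ decreases from $3-2\sqrt2$ to $0$, and $R$ from $R_0$ to $0$. We set $\alpha_*(\delta)=0$ for $\delta>\frac12$. Our main result is:

**Theorem 1.** *Assume* (H) *and*
$$\alpha<\alpha_*(\delta).$$
*Then:*

1) *Newton's sequence $x_k$ is defined for all $k$, stays in $B(x,R(\delta)/\Gamma)$, and converges at least geometrically to a least squares solution $\zeta$ in that ball.*

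2) *If $A$ is injective, $\zeta$ is the only least squares solution in that ball. It is an attracting fixed point of $N_f$ and a strict local minimum of $\|f\|^2$.*

For $\delta=0$ this is the threshold of Wang and Han, which is known to be optimal. The rest of the curve is optimal too, already for two equations in one unknown.

**Theorem 2.** 1) *Let $\delta>0$ and $\alpha'>\alpha_*(\delta)$. There is a system $f$ of two rational functions of one real or complex variable with the following properties. It satisfies* (H) *at $x=0$ with $\Gamma=\gamma(f,0)=1$, it has the given value of $\delta$, and $\alpha(f,0)\le\alpha'$. Newton's sequence starting at $0$ lands on a pole of $f$ after finitely many steps.*

2) *The same failure occurs for such a system with $\alpha_1(f,0)<3-2\sqrt2$.*

Since
$$\alpha_*(\delta)=3-2\sqrt2-\tfrac{3}{\sqrt2}(\delta/4)^{2/3}+O(\delta),\tag{1}$$
the loss caused by the extra equations has the exact order $\delta^{2/3}$. By 2), the constant of the square case is false for overdetermined systems even when it is applied to the larger invariant $\alpha_1$.

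We deduce Theorem 1 from a statement which keeps $\theta$ and $\eta$ apart and gives error bounds. For $0\le t<R_0$ let
$$\varphi(t)=\frac{t^2}{1-t},\qquad \sigma=1-\varphi',\qquad b=\frac{\varphi'}{\sigma}=\frac1\sigma-1,\qquad \omega=\sigma-\eta^2b\varphi',$$
$$\tau(t)=\alpha+\varphi(t)+b(t)\big(\theta+\eta^2\varphi(t)\big).$$
The function $\sigma$ is positive on this interval and vanishes at $R_0$.

**Theorem 3.** *Assume* (H), *and suppose that $\tau(\bar t)<\bar t$ for some $\bar t\in(0,R_0)$. Let $r$ be the smallest fixed point of $\tau$ in $[0,\bar t]$, and define*
$$t_0=0,\qquad t_{k+1}=t_k+\frac{\tau(t_k)-t_k}{\omega(t_k)}.$$
*Then $\tau'(r)<1$, and:*

1) *Newton's sequence is defined and converges to a least squares solution $\zeta$, with*
$$\Gamma\|x_{k+1}-x_k\|\le t_{k+1}-t_k,\qquad \Gamma\|x_k-\zeta\|\le r-t_k\le\tau'(r)^k\,r .$$

2) *If $A$ is injective, $\zeta$ is the only least squares solution with $\Gamma\|\zeta-x\|\le\bar t$. It is an attracting fixed point of $N_f$ and a strict local minimum of $\|f\|^2$.*

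*Remark 1.* The smallness condition of [3, Theorem 3] implies that of our Theorem 3. Indeed, with $\Gamma=\gamma_1>0$ we have
$$\eta\le1,\qquad \theta\le\gamma_1\|A^\dagger\|\|q\|,\qquad \alpha\le\gamma_1\|A^\dagger\|\|f(x)-q\|,$$
so that $\alpha^2+\theta^2\le\alpha_1^2$. At $t=\frac17$ we have $\varphi=\frac1{42}$ and $b=\frac{13}{23}$. Hence $\tau(\frac17)\le\frac{\sqrt{698}}{23}\alpha_1+\frac6{161}$, which is less than $\frac17$ whenever $\alpha_1\le\frac1{11}$. Under their stronger hypothesis, Dedieu and Shub also show that $N_f$ contracts a ball centered at $x$. We do not assert this.

*Remark 2.* Theorem 1 covers systems with arbitrarily large $\alpha_1$. Take
$$f(t)=\Big(\tfrac18+t+t^2,\ K+\frac{t^2}{100K}\Big),\qquad K\ge1,$$
with $x=0$ and $\Gamma=\gamma(f,0)=1$. Then $\alpha_1\ge K$, while $\alpha=\frac18$, $\delta<0.0101$ and $\alpha_*(\delta)>0.139$. Similarly, multiplying a square system by an ill-conditioned matrix can make $\alpha_1$ arbitrarily large, but it changes neither $\alpha$ nor $\delta=0$.

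**B) The gamma theorem.** The same invariants, computed at a solution, give a ball of convergence around it. Put $\psi(v)=1-4v+2v^2$.

**Theorem 4.** *Let $\zeta$ be a least squares solution with $Df(\zeta)$ injective. Assume* (H) *at $\zeta$, and let $\Gamma,\eta,\theta$ refer to that point. Suppose that $v=\Gamma\|x-\zeta\|<R_0$, that $\omega(v)>0$, and that*
$$\lambda=\frac1{\omega(v)}\left(\frac{(1+\eta^2b(v))\,v}{(1-v)^2}+\theta\,\frac{2-v}{\psi(v)}\right)<1 .$$
*Then $\|x_k-\zeta\|\le\lambda^k\|x-\zeta\|$. If $\theta=0$, in particular if $f(\zeta)=0$, then $\|x_k-\zeta\|\le\lambda^{2^k-1}\|x-\zeta\|$.*

When $\eta=0$ we have $\theta=0$ and $\lambda=v/\psi(v)$, which is Smale's gamma theorem. In general the ball has positive radius as soon as $\theta<\frac12$. The corresponding results of [3, Theorem 2] and of Ferreira-Gonçalves-Oliveira [5] bound the whole residual; in [3] the condition is $\alpha_1<1/(2\sqrt2)$. When $\Gamma=\gamma_1$ and $\eta$ is close to $1$, the radii of [3] can be larger than ours.

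## II. The proofs of Theorems 1, 3 and 4

We use majorizing sequences, in the manner of Kantorovich and of Wang-Han [13]. The main point is to view $N_f$ as a perturbation of Newton's method for $A^\dagger f$, and to bound the *increments* of the perturbation by terms which telescope.

We first normalize. Replace $f$ by $y\mapsto\Gamma\|A^\dagger\|f(x+y/\Gamma)$. This conjugates $N_f$ by $y\mapsto x+y/\Gamma$, and the new map has the same $\alpha,\eta,\theta$ at $0$ for the parameter $\Gamma=1$. Thus we assume
$$x=0,\qquad\Gamma=1,\qquad\|A^\dagger\|=1 .$$
Let $\mathbb E_0=(\ker A)^\perp$ and $M=A^*A|_{\mathbb E_0}$. Then $\|Au\|\ge\|u\|$ on $\mathbb E_0$, so $\|M^{-1}\|\le1$. We write
$$f=Ag+n,\qquad g=A^\dagger f,\qquad n=\pi f .$$
The map $g$ takes its values in $\mathbb E_0$, $\|g(0)\|=\alpha$, and $Dg(0)$ is the orthogonal projection onto $\mathbb E_0$. Also $n(0)=q$ and $Dn(0)=0$.

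The Taylor coefficients of order at least two have norm at most $1$ for $g$, at most $\eta$ for $n$, and at most $\theta$ for $\langle n,q\rangle$. In particular these series converge on the unit ball, and by analytic continuation they represent the functions on $B(0,R_0)$. For $y,z$ in this ball let
$$d(y,z)=\|z-y\|\int_0^1\varphi''(\|y+\xi(z-y)\|)\,d\xi .$$

**Lemma 1.** *Let $h=\sum_{k\ge2}h_k$ be a power series with $\|h_k\|\le c$, and let $\|y\|\le t<R_0$. Then:*

1) $\|D^jh(y)\|\le c\,\varphi^{(j)}(t)$ *for $j=0,1,2$, and* $\|Dh(z)-Dh(y)\|\le c\,d(y,z)$.

2) *If $\|z-y\|\le t'-t$ with $t'<R_0$, then $d(y,z)\le\varphi'(t')-\varphi'(t)$ and*
$$\|h(z)-h(y)-Dh(y)(z-y)\|\le c\big(\varphi(t')-\varphi(t)-\varphi'(t)(t'-t)\big).$$

*Proof.* Since $\varphi(t)=\sum_{k\ge2}t^k$, the bounds on $D^jh$ follow term by term. The other bounds follow by integrating along the segment from $y$ to $z$. In 2) we use $\|y+\xi(z-y)\|\le t+\xi(t'-t)$ and the monotonicity of $\varphi''$. $\square$

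**Lemma 2.** *Let $\|y\|\le t<R_0$. Then $Dg(y)$ maps onto $\mathbb E_0$ and $\|Dg(y)^\dagger\|\le1/\sigma(t)$. The operator $S(y)=Dn(y)Dg(y)^\dagger$ satisfies $Dn(y)=S(y)Dg(y)$, and $Df(y)$ has closed image. If we put*
$$s(y)=N_f(y)-y,\qquad\rho(y)=g(y)+Dg(y)s(y),\qquad\nu(y)=n(y)+Dn(y)s(y),$$
*then*
$$\rho(y)=-M^{-1}S(y)^*\nu(y),\qquad \sigma(t)\|s(y)\|\le\|Dg(y)s(y)\| .\tag{2}$$

*Proof.* By Lemma 1, $\|Dg(y)-Dg(0)\|\le\varphi'(t)<1$. So the restriction of $Dg(y)$ to $\mathbb E_0$ has an inverse of norm at most $1/\sigma(t)$. The Moore-Penrose inverse gives preimages of least norm, and therefore obeys the same bound.

We claim that $Dn(y)$ vanishes on $\ker Dg(y)$. If $A$ is injective, this kernel is zero. If $A$ is surjective, $n=0$. In the third case of (H), we have $\ker Df(y)\subset\ker Dg(y)$ and
$$\operatorname{rank}Df(y)\le\operatorname{rank}A=\operatorname{rank}Dg(y)<\infty,$$
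so the two kernels coincide. This proves the claim. It follows that
$$Dn(y)=S(y)Dg(y),\qquad Df(y)=(A+S(y))Dg(y).$$

The images of $A$ and $S(y)$ are orthogonal, so $\|(A+S(y))u\|\ge\|u\|$ on $\mathbb E_0$. Hence $Df(y)$ has the closed image $(A+S(y))\mathbb E_0$ and the kernel $\ker Dg(y)$. By the definition of $N_f$, the vector $f(y)+Df(y)s(y)=A\rho(y)+\nu(y)$ is orthogonal to this image. That is, $M\rho(y)+S(y)^*\nu(y)=0$. Finally $s(y)$ is orthogonal to the kernel, so $s(y)=Dg(y)^\dagger Dg(y)s(y)$. $\square$

**Lemma 3.** *Let $\|y\|\le t<R_0$ and $\|z\|\le t'<R_0$. Let $\nu\in(\operatorname{im}A)^\perp$ satisfy $\|\nu-q\|\le\eta p$ with $p\ge0$, and put $\varepsilon=\theta+\eta^2p$. Then*
$$\|S(y)\|\le\eta b(t),\qquad\|S(y)^*\nu\|\le\varepsilon b(t),\qquad\|(S(z)-S(y))^*\nu\|\le\frac{\varepsilon\,d(y,z)}{\sigma(t)\sigma(t')}.$$

*Proof.* The Taylor coefficients of order at least two of
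$$\langle n,\nu\rangle=\langle n,q\rangle+\langle n,\nu-q\rangle$$
have norm at most $\varepsilon$. By Lemma 1,
$$\|Dn(y)\|\le\eta\varphi'(t),\qquad\|Dn(y)^*\nu\|\le\varepsilon\varphi'(t),\qquad\|(Dn(z)-Dn(y))^*\nu\|\le\varepsilon\,d(y,z).$$
Together with Lemma 2 this gives the first two bounds. Since $Dg(z)Dg(z)^\dagger$ is the identity of $\mathbb E_0$ and $Dn(y)=S(y)Dg(y)$, we have
$$S(z)-S(y)=\Big(Dn(z)-Dn(y)-S(y)\big(Dg(z)-Dg(y)\big)\Big)Dg(z)^\dagger .$$
Therefore
$$\|(S(z)-S(y))^*\nu\|\le\frac{\varepsilon\,d(y,z)\,(1+b(t))}{\sigma(t')},$$
and $1+b=1/\sigma$. $\square$

**Lemma 4.** *Under the hypotheses of Theorem 3:*

1) $\tau'(r)<1$, *and $\tau(t)<t$ on $(r,\bar t]$.*

2) $0<\omega\le1$ *on $[0,r]$, and* $b'(r)\big(\theta+\eta^2\varphi(r)\big)<\sigma(r)$.

3) $0\le t_k\le t_{k+1}\le r$ *and* $r-t_k\le\tau'(r)^kr$.

*Proof.* The functions $\varphi$, $b=\sum_{j\ge1}(\varphi')^j$ and $\tau$ are power series with nonnegative coefficients, so they are increasing and convex. As $\tau(0)\ge0$ and $\tau(\bar t)<\bar t$, the point $r$ exists, $r<\bar t$, and $\tau(t)\ge t$ on $[0,r]$. Convexity gives 1).

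Next,
$$\tau'=1-\omega+b'(\theta+\eta^2\varphi).$$
By 1), $\omega(r)>b'(r)(\theta+\eta^2\varphi(r))\ge0$. Since $\omega$ is decreasing and $\omega\le\sigma\le1$, we get 2).

Suppose that $t_k\in[0,r]$, and consider the affine functions
$$P(t)=\varphi(t_k)+\varphi'(t_k)(t-t_k),\qquad L(t)=\alpha+P(t)+b(t_k)\big(\theta+\eta^2P(t)\big).$$
The slope of $L$ is $1-\omega(t_k)<1$ and $L(t_k)=\tau(t_k)$. Thus $t_{k+1}$ is the fixed point of $L$. From $P(r)\le\varphi(r)$ and $b(t_k)\le b(r)$ we get $L(r)\le\tau(r)=r$, whence $t_{k+1}\le r$. By 2) we also have $t_{k+1}\ge\tau(t_k)\ge t_k$. Consequently
$$r-t_{k+1}\le\tau(r)-\tau(t_k)\le\tau'(r)(r-t_k),$$
and 3) follows by induction. $\square$

In the next lemma, a subscript $k$ on $\varphi,\varphi',\sigma,b,\omega$ denotes the value at $t_k$, and $\Delta_k=t_{k+1}-t_k$.

**Lemma 5.** *Under the hypotheses of Theorem 3, every $x_k$ is defined and $\|x_{k+1}-x_k\|\le\Delta_k$.*

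*Proof.* Put
$$p_k=\varphi_k+\varphi'_k\Delta_k,\qquad\varepsilon_k=\theta+\eta^2p_k,\qquad e_k=\varphi_{k+1}-p_k .$$
The equation $L(t_{k+1})=t_{k+1}$ of the preceding proof reads $t_{k+1}=\alpha+p_k+b_k\varepsilon_k$. Subtracting two consecutive equations gives
$$\Delta_{k+1}=(1+\eta^2b_{k+1})(p_{k+1}-p_k)+(b_{k+1}-b_k)\varepsilon_k .$$
Since $p_{k+1}-p_k=e_k+\varphi'_{k+1}\Delta_{k+1}$, this is
$$\omega_{k+1}\Delta_{k+1}=(1+\eta^2b_{k+1})e_k+(b_{k+1}-b_k)\varepsilon_k .\tag{3}$$

We have $\|x_1-x_0\|=\alpha=\Delta_0$. Suppose that $\|x_{j+1}-x_j\|\le\Delta_j$ for $j\le k$, and write $y=x_k$, $z=x_{k+1}$. Then $\|y\|\le t_k$ and $\|z\|\le t_{k+1}\le r$, so $s=s(z)$ is defined by Lemma 2. Lemma 1 gives
$$\|g(z)-\rho(y)\|\le e_k,\qquad\|n(z)-\nu(y)\|\le\eta e_k,\qquad\|\nu(y)-q\|\le\eta p_k ,$$
and hence
$$\|\nu(z)-\nu(y)\|\le\eta\big(e_k+\varphi'_{k+1}\|s\|\big).$$
It also gives $d(y,z)\le\sigma_k-\sigma_{k+1}$. So, by Lemma 3,
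$$\|(S(z)-S(y))^*\nu(y)\|\le\varepsilon_k\frac{\sigma_k-\sigma_{k+1}}{\sigma_k\sigma_{k+1}}=(b_{k+1}-b_k)\varepsilon_k .$$

Now $Dg(z)s=\rho(z)-g(z)$. Applying (2) at both $y$ and $z$, we find
$$Dg(z)s=\rho(y)-g(z)-M^{-1}\Big((S(z)-S(y))^*\nu(y)+S(z)^*\big(\nu(z)-\nu(y)\big)\Big).$$
Taking norms,
$$\sigma_{k+1}\|s\|\le e_k+(b_{k+1}-b_k)\varepsilon_k+\eta^2b_{k+1}\big(e_k+\varphi'_{k+1}\|s\|\big).$$
By (3) this says that $\omega_{k+1}\|s\|\le\omega_{k+1}\Delta_{k+1}$. As $\omega_{k+1}>0$, the induction is complete. $\square$

*Proof of Theorem 3.* By Lemmas 4 and 5 the sequence $x_k$ is Cauchy, and its limit $\zeta$ satisfies the stated bounds. Letting $k\to\infty$ in
$$Df(x_k)^*\big(f(x_k)+Df(x_k)(x_{k+1}-x_k)\big)=0$$
gives $Df(\zeta)^*f(\zeta)=0$. This proves 1).

Suppose now that $A$ is injective, so that $\mathbb E_0=\mathbb E$. Let $y$ be a least squares solution with $\|y\|\le\bar t$. Then $s(y)=0$, and by (2) $y$ is a fixed point of
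$$T(y)=y-g(y)-M^{-1}S(y)^*n(y).$$
Lemmas 1 and 3 give $\|T(y)\|\le\tau(\|y\|)$. So $\|y\|\le\tau(\|y\|)$, and $\|y\|\le r$ by Lemma 4.

In the rest of the proof all scalar functions are evaluated at $r$, and $\varepsilon=\theta+\eta^2\varphi$. For any $y,z$ of norm at most $r$ we have $d(y,z)\le\varphi''\|z-y\|$ and
$$S(z)^*n(z)-S(y)^*n(y)=(S(z)-S(y))^*n(y)+S(z)^*(n(z)-n(y)).$$
Since $b'=\varphi''/\sigma^2$, Lemmas 1 and 3 give
$$\|T(z)-T(y)\|\le\big(\varphi'+b'\varepsilon+\eta^2b\varphi'\big)\|z-y\|=\tau'(r)\|z-y\| .$$
As $\tau'(r)<1$, uniqueness follows.

Finally consider the bilinear form
$$Q(u,w)=\langle D^2f(\zeta)(u,w),f(\zeta)\rangle=\langle D^2g(\zeta)(u,w),Mg(\zeta)\rangle+\langle D^2n(\zeta)(u,w),n(\zeta)\rangle .$$
We have $\|Mg(\zeta)\|=\|S(\zeta)^*n(\zeta)\|\le b\varepsilon$. The coefficients of order at least two of $\langle n,n(\zeta)\rangle$ are bounded by $\varepsilon$. Hence, by Lemma 1 and part 2) of Lemma 4,
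$$\|Q\|\le\varphi''(b+1)\varepsilon=\sigma b'\varepsilon<\sigma^2 .$$
On the other hand $\|Df(\zeta)u\|\ge\|Dg(\zeta)u\|\ge\sigma\|u\|$. So the real Hessian of $\frac12\|f\|^2$ at $\zeta$ satisfies
$$\|Df(\zeta)u\|^2+\operatorname{Re}Q(u,u)\ge(\sigma^2-\|Q\|)\|u\|^2,$$
and $\zeta$ is a strict local minimum. The real derivative of $N_f$ at $\zeta$ is
$$u\mapsto-\big(Df(\zeta)^*Df(\zeta)\big)^{-1}\big(D^2f(\zeta)u\big)^*f(\zeta).$$
Its norm is at most $\|Q\|/\sigma^2<1$, so $\zeta$ is attracting. $\square$

**Lemma 6.** *For every $\delta\ge0$,*
$$\sup_{0\le t<R_0}\big(t-\varphi(t)-\delta b(t)\big)=\alpha_*(\delta).$$
*If $\delta<\frac12$, the supremum is the limit as $t$ increases to $R(\delta)$. Moreover $\varphi<\frac18$ on $[0,R_0]$.*

*Proof.* The last assertion holds because $\varphi(R_0)=\frac{3\sqrt2}2-2<\frac18$.

The function to be maximized is concave and vanishes at $0$. Its derivative is $\sigma-\delta\varphi''/\sigma^2$, which equals $1-2\delta$ at $0$. This settles the case $\delta\ge\frac12$. With $w=1-t$ we have
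$$t-\varphi=3-2w-\frac1w,\qquad\sigma=2-\frac1{w^2},\qquad\varphi''=\frac2{w^3}.$$
If $\delta=0$, the function increases to $3-2\sqrt2$ as $t\to R_0$.

Otherwise write $\delta=4u^3$ with $0<u<\frac12$. The derivative vanishes when $\sigma w=2u$, that is, when $2w-1/w=2u$. This gives $w=\frac12(u+\sqrt{2+u^2})$, or $t=R(\delta)$. At this point $2w+1/w=2\sqrt{2+u^2}$ and
$$\delta b=2u^2w-4u^3=u^2\sqrt{2+u^2}-3u^3 .$$
The maximum is therefore $3+3u^3-(2+u^2)^{3/2}=\alpha_*(\delta)$. $\square$

*Proof of Theorem 1.* The hypothesis forces $\delta<\frac12$. By Lemma 6 we have $\tau\le\alpha+\varphi+\delta b$, and so $\tau(\bar t)<\bar t$ for all $\bar t<R(\delta)$ close enough to $R(\delta)$. We apply Theorem 3 with each such $\bar t$. $\square$

*Proof of Theorem 4.* We normalize at $\zeta$, so that $\zeta=0$ and $g(0)=0$. Let $0<\|y\|=t\le v$ and $z=N_f(y)$, and put
$$e=\sum_{k\ge2}(k-1)t^k=\frac{t^2}{(1-t)^2}.$$
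The Taylor series give $\|Dg(y)y-g(y)\|\le e$ and $\|n(y)-q-Dn(y)y\|\le\eta e$. Thus
$$\|\nu(y)-q\|\le\eta\big(e+\varphi'(t)\|z\|\big).$$
The operator $Dg(y)$ is invertible, and $Dg(y)z=\rho(y)+Dg(y)y-g(y)$. By Lemmas 2 and 3,
$$\sigma(t)\|z\|\le e+b(t)\Big(\theta+\eta^2\big(e+\varphi'(t)\|z\|\big)\Big).$$
Since $b(t)=t(2-t)/\psi(t)$ and $\omega(t)\ge\omega(v)>0$, this is $\|z\|\le\lambda(t)\,t$, where $\lambda(t)$ is the expression in the theorem with $t$ in place of $v$.

The function $\lambda(t)$ is increasing, and the first estimate follows by induction. If $\theta=0$, then $\lambda(t)/t$ is increasing as well. In that case $\|z\|\le\lambda(v)t^2/v$, and induction gives the second estimate. $\square$

## III. The proof of Theorem 2

For $\eta>0$, $\theta>0$ and $a\ge0$ we consider
$$F_a(t)=\Big(a-t+\varphi(t),\ \frac\theta\eta-\eta\varphi(t)\Big).$$
The first component is the extremal function of the square case [13]. At $x=0$ we have $A=(-1,0)$ and $q=(0,\theta/\eta)$, and every Taylor coefficient of order at least two equals $(1,-\eta)$. Hence $\gamma(F_a,0)=1$, and with $\Gamma=1$ the three invariants are exactly $a$, $\eta$ and $\theta$.

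Newton's sequence from $0$ is real, whichever the ground field. For real $t<1$, Newton's operator is
$$N_a(t)=t+\frac{\sigma(t)\big(a-t+\varphi(t)\big)+\varphi'(t)\big(\theta-\eta^2\varphi(t)\big)}{\sigma(t)^2+\eta^2\varphi'(t)^2}.\tag{4}$$
The denominator never vanishes, because $\sigma+\varphi'=1$. So $N_a(t)$ is continuous in $(a,t)$.

**Lemma 7.** *Suppose that $\theta\ge\eta^2$ and $\alpha'>\alpha_*(\theta-\eta^2/8)$. Then for some $a\in[0,\alpha']$ and some $j$, the iterate $N_a^j(0)$ equals the pole $1$.*

*Proof.* Suppose not. We show by induction on $j$ that $a\mapsto N_a^j(0)$ is defined, continuous and less than $1$ on $[0,\alpha']$. This is clear for $j=0$. If it holds for $j$, the next iterate is defined and continuous. That iterate vanishes at $a=0$, since $N_0(0)=0$, and it never equals $1$. So it stays below $1$.

Put $\delta'=\theta-\eta^2/8>0$ and take $a=\alpha'$. By Lemma 6, on $[0,R_0)$ the numerator in (4) is at least
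$$\sigma(t)\big(\alpha'-t+\varphi(t)+\delta'b(t)\big)\ge\sigma(t)\big(\alpha'-\alpha_*(\delta')\big)>0 .$$
At $R_0$ it is at least $\delta'$. Thus $N_{\alpha'}(t)-t$ has a positive minimum on $[0,R_0]$, and $N_{\alpha'}^k(0)\ge R_0$ for some $k$.

By the intermediate value theorem, $N_a^k(0)=R_0$ for some $a\in[0,\alpha']$. Since $\sigma(R_0)=0$ and $\varphi'(R_0)=1$,
$$N_a^{k+1}(0)=R_0+\frac\theta{\eta^2}-\varphi(R_0)>R_0+\frac78>1 ,$$
a contradiction. $\square$

*Proof of Theorem 2.* For 1), take $\theta=\delta-\eta^2/8$. If $\eta>0$ is small enough, then $\theta\ge\eta^2$ and, by continuity, $\alpha'>\alpha_*(\delta-\eta^2/4)$. Lemma 7 provides the required system.

For 2), take $\eta^2=\theta$ and $\alpha'=\alpha_*(7\theta/8)+\theta$. The system given by Lemma 7 has $\gamma_1=\sqrt{1+\theta}$ and $\beta_1=\sqrt{a^2+\theta}$ with $a\le\alpha'$. As $\theta\to0$ this gives
$$\alpha_1(F_a,0)\le\alpha_*(7\theta/8)+O(\theta).$$
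By (1), the right side is less than $3-2\sqrt2$ for small $\theta>0$. $\square$

*Remark 3.* The term in $\eta$ cannot be omitted from $\delta$. The system
$$\big(a-t+\varphi(t),\ \eta(\tfrac13t^2-t^3)\big)$$
has $\theta=0$ at the origin. Its Newton step has the sign of
$$\sigma(t)\big(a-t+\varphi(t)\big)+\eta^2t^3\big(\tfrac13-t\big)\big(3t-\tfrac23\big).$$
For $a=3-2\sqrt2$ the first term is positive on $[0,R_0)$ and zero at $R_0$, while the second is positive on $(\frac29,R_0]$. For small $\eta>0$ the sum is therefore positive on $[0,R_0]$. By compactness it remains so when $a$ is slightly less than $3-2\sqrt2=\alpha_*(0)$. Newton's sequence then leaves $B(0,R_0)$.

## References

[1] Bates, D. M., and D. G. Watts, *Relative curvature measures of nonlinearity*, J. Roy. Statist. Soc. Ser. B **42**, 1–25 (1980).

[2] Dedieu, J. P., and M.-H. Kim, *Newton's method for analytic systems of equations with constant rank derivatives*, J. Complexity **18**, 187–209 (2002).

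[3] Dedieu, J. P., and M. Shub, *Newton's method for overdetermined systems of equations*, Math. Comp. **69**, 1099–1115 (2000).

[4] Deuflhard, P., and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal. **16**, 1–10 (1979).

[5] Ferreira, O. P., M. L. N. Gonçalves, and P. R. Oliveira, *Local convergence analysis of the Gauss-Newton method under a majorant condition*, J. Complexity **27**, 111–125 (2011).

[6] Gonçalves, M. L. N., and P. R. Oliveira, *Convergence of the Gauss-Newton method for a special class of systems of equations under a majorant condition*, Optimization, DOI 10.1080/02331934.2013.778854; arXiv:1206.4103.

[7] Häussler, W. M., *A Kantorovich-type convergence analysis for the Gauss-Newton-method*, Numer. Math. **48**, 119–125 (1986).

[8] Hu, N., W. Shen, and C. Li, *Kantorovich's type theorems for systems of equations with constant rank derivatives*, J. Comput. Appl. Math. **219**, 110–122 (2008).

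[9] Li, C., N. Hu, and J. Wang, *Convergence behavior of Gauss-Newton's method and extensions of the Smale point estimate theory*, J. Complexity **26**, 268–295 (2010).

[10] Ramsin, H., and P.-Å. Wedin, *A comparison of some algorithms for the nonlinear least squares problem*, BIT **17**, 72–90 (1977).

[11] Shub, M., and S. Smale, *Complexity of Bézout's theorem IV: Probability of success, extensions*, SIAM J. Numer. Anal. **33**, 128–148 (1996).

[12] Smale, S., *Newton's method estimates from data at one point*, in: The Merging of Disciplines (R. Ewing, K. Gross, and C. Martin, eds.), Springer, 185–196 (1986).

[13] Wang, X., and D. Han, *On dominating sequence method in the point estimate and Smale theorem*, Sci. China Ser. A **33**, 135–144 (1990).

[14] Xu, X., and C. Li, *Convergence of Newton's method for systems of equations with constant rank derivatives*, J. Comput. Math. **25**, 705–718 (2007).

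[15] Xu, X., and C. Li, *Convergence criterion of Newton's method for singular systems with constant rank derivatives*, J. Math. Anal. Appl. **345**, 689–701 (2008).
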